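# Approximating the key group in monotone network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who can pin $K$ agents of a network game with strategic complements, in order to minimize the aggregate response to shocks with a common positive mean. For linear best responses, we prove that strong monotonicity of the game is enough to approximate the minimum within an absolute constant factor, in polynomial time and with exactly $K$ pins. The network may be directed, and the constant, which we do not optimize, is $10^9$. The monotonicity condition is sharp: if its bound is relaxed by any fixed amount, approximation within an almost exponential factor becomes NP-hard. No ranking of the agents achieves a constant factor, even on undirected networks. The guarantee extends to concave best responses and non-negative shocks of any size when the network has row sums at most one, with a factor that depends only on the dispersion of the shocks. It also applies to choosing $K$ states of an irreducible Markov chain so as to minimize their hitting time from stationarity.

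## I. Introduction

In games with strategic complements, shocks to individual agents are amplified by the network. This mechanism appears in models of production, systemic risk, delinquency and opinion formation [2], [4], [22]. Parise and Ozdaglar [1] used their sensitivity formula for constrained games to study a planner who counters it by *pinning* agents, that is, by holding their strategies at the unperturbed value. For one pin and small shocks, the best target is the key player of Ballester, Calvó-Armengol and Zenou [3]. For $K$ pins the formula evaluates any given group, but it does not say how to find a good one.

This is the *key group* problem, and it is NP-hard [4]. The standard guarantee is that greedy selection obtains a fraction $1-1/e$ of the largest possible *reduction* in output [4], [6]. It says little about the output that *remains* when amplification is strong. For instance, on a strongly connected doubly stochastic network the uncontrolled output diverges as the interaction strength tends to one, while a single pin keeps it bounded. Every choice of pins then obtains almost the whole reduction, although different choices may leave very different outputs.

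Our first main contribution is a *constant-factor approximation of the remaining output* (Theorem 1). For linear best responses and shocks with a common positive mean, it requires only a non-negative network and strong monotonicity of the game. The algorithm pins everybody, releases agents one at a time, and performs improving exchanges after each release. To our knowledge, no constant factor with exactly $K$ pins was known for this objective, even on undirected networks. The constant is large, and the point of the result is that it does not depend on the network, the budget or the distance from criticality.

Our second main contribution is to show that *monotonicity marks the threshold of approximability* (Theorem 2). Let $P$ be the network and $\beta$ the interaction strength. Theorem 1 applies whenever $\beta\|P\|_2<1$, which is the condition used in [1]. For every fixed $\delta,\varepsilon>0$, approximation within $2^{N^{1-\varepsilon}}$ is NP-hard on $N$-agent networks with $\beta\|P\|_2\le 1+\delta$. This holds even for acyclic networks, where the equilibrium is unique. Below the threshold there is no approximation scheme unless P = NP, and every ranking of the agents can lose a factor of order $N$ (Proposition 1).

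The first application is to *quadratic network games with large shocks*. Suppose that the best response is concave with slope bounded away from one, that the game is monotone, and that $P$ has row sums at most one. We show that a single linear game approximates the expected output for all pinned sets simultaneously (Theorem 3). The loss depends on the dispersion of the non-negative shocks and not on their size. The second application is to *target sets in Markov chains*, where no assumption beyond irreducibility is needed (Corollary 1).

Several lines of work are related to ours. Sun, Zhao and Zhou [5] analyze group interventions and observe that a key group need not contain a key player. Greedy guarantees for the improvement of the objective are known for pinned opinions [7] and absorbing random walks [8]. General methods for minimizing supermodular functions either enlarge the budget by a logarithmic factor [9] or lose a factor that depends on the curvature [10], which is unbounded here. A different objective, the trace of an inverse grounded Laplacian, is treated by greedy methods in [11]–[13].

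The two moves of our algorithm have been analyzed separately for the metric $k$-median problem [14], [15]; see also [16] for group closeness. In our problem neither move is sufficient alone. The pairing in Lemma 5 is inspired by the capture argument of [14], and the averaging in Lemma 4 by trace arguments for column removal [17].

Section II presents the model and the main result, which is proved in Section III. Section IV contains the lower bounds. Sections V and VI treat the two applications.

*Notation.* Let $V=\{1,\dots,N\}$. We write $S+o$ for $S\cup\{o\}$ and $S-s$ for $S\setminus\{s\}$. For a matrix $A$, $A_{XY}$ is the submatrix with rows $X$ and columns $Y$. We set $A_X:=A_{XX}$ and $A_X^{-1}:=(A_X)^{-1}$. The Schur complement obtained by eliminating the indices in $R$ is $A/R$. The sign $\ge$ between vectors or matrices is entrywise, $\succeq$ is the semidefinite order, and $\mathbf 1$ is the all-ones vector. Inputs to algorithms are rational in all statements on polynomial time.

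## II. Pinning in network games

### A. The model

Consider $N$ agents on a network with non-negative adjacency matrix $P$ and $P_{ii}=0$. As in [1], [2], agent $i$ chooses $x^i\in\mathbb R$ to minimize
$$
J^i=\tfrac12 (x^i)^2-f\Big(\sum_j P_{ij}x^j+y^i\Big)x^i, \tag{1}
$$
where $y^i$ is a shock. The shocks have a common mean $\hat y>0$. Before observing them, the planner selects $S\subseteq V$ and imposes $x^i=0$ for $i\in S$. The output $s(y\mid S)$ is the sum of the resulting equilibrium strategies.

Until Section V we take $f(z)=\beta z$ with $\beta>0$. The Jacobian of the game operator is then $A=I-\beta P$. The operator is strongly monotone exactly when
$$
\beta\,\bar\lambda(P)<1,\qquad \bar\lambda(P):=\lambda_{\max}\big(\tfrac12(P+P^\top)\big)\le\|P\|_2 . \tag{2}
$$
With $U=V\setminus S$, the equilibrium is $x_U=\beta A_U^{-1}y_U$, so that $\mathbb E[s(y\mid S)]=\beta\hat y\,\mathbf 1^\top A_U^{-1}\mathbf 1$. We study a weighted version of this objective.

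**Assumption 1 (Complements and monotonicity).** The matrix $A$ is *admissible*: its off-diagonal entries are non-positive and $z^\top Az>0$ for all $z\neq0$. The weight vector satisfies $w\ge0$.

**Definition 1 (Key group problem).** For $S\subseteq V$ and $U=V\setminus S$, let
$$
\Phi(S):=w_U^\top A_U^{-1}w_U,
$$
with $\Phi(V)=0$. The problem with budget $K$ is to attain $\Phi^\star_K:=\min_{|S|=K}\Phi(S)$.

The linear game corresponds to $A=I-\beta P$ and $w=\mathbf 1$.

### B. Connection between pinning and walks

We first collect some standard facts.

**Lemma 1.** Suppose that Assumption 1 holds, and let $Q$ and $D$ be the symmetric part and the diagonal part of $A$.

1. $A^{-1}\ge D^{-1}$, and $A_U^{-1}\le (A^{-1})_U$ for every $U$.
2. $z^\top A^{-1}z\le z^\top Q^{-1}z$ and $z^\top(A/R)z\ge z^\top(Q/R)z$ for all $z$ and $R$.
3. $A^\top$, $Q$, and all principal submatrices and Schur complements of $A$ are admissible.
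4. $\Phi$ is non-increasing. For all sets $S,O$ and all $s\in S$, $o\notin S$,
$$
\Phi(S)-\Phi(S\cup O)\le\sum_{j\in O\setminus S}\big[\Phi(S)-\Phi(S+j)\big], \tag{3}
$$
$$
\Phi(S+o-s)-\Phi(S+o)\le \Phi(S-s)-\Phi(S). \tag{4}
$$

*Proof.* The eigenvalues of $A$ have positive real part, so $A$ is a non-singular M-matrix and
$$
A^{-1}=\sum_{l\ge0}\big(D^{-1}(D-A)\big)^lD^{-1}
$$
converges [19, Ch. 6]. Each entry is a sum of non-negative weights of walks. Passing to $A_U^{-1}$ retains exactly the walks contained in $U$, which proves 1).

Consequently, $\Phi(S)$ is the total weight of the walks that avoid $S$, where a walk from $i$ to $j$ carries the additional factor $w_iw_j$. Inequality (3) is a union bound. The right side of (4) counts the walks that visit $s$ and avoid $S-s$, and the left side counts those among them that also avoid $o$. This proves 4).

For 2), let $g=A^{-1}z$. Then $z^\top A^{-1}z=2z^\top g-g^\top Qg\le z^\top Q^{-1}z$. Next, $z^\top(A/R)z=g^\top Qg$ for the extension $g$ of $z$ with $(Ag)_R=0$, whereas $z^\top(Q/R)z$ is the minimum of $g^\top Qg$ over all extensions.

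Statement 3) is immediate except for Schur complements. Their sign pattern follows from $A_R^{-1}\ge0$, and their positivity from 2). ∎

### C. Main approximation result

Set $\eta:=1/(10N)$. We call $S$ *stable* if
$$
\Phi(S+o-s)\ge(1-\eta)\Phi(S)\qquad\text{for all } s\in S,\ o\notin S .
$$

**Algorithm (Release and exchange).** Let $S_N:=V$. For $k=N-1,\dots,0$:

1. Let $S:=S_{k+1}-s$, where $s\in S_{k+1}$ minimizes $\Phi(S_{k+1}-s)$.
2. While $S$ is not stable, replace it by a set $S+o-s$ that violates the stability inequality.
3. Set $S_k:=S$.

**Theorem 1.** Under Assumption 1, the algorithm performs $O(N^2)$ exchanges and $O(N^4)$ evaluations of $\Phi$, and thus runs in polynomial time. For every $K\in\{0,\dots,N\}$,
$$
|S_K|=K\qquad\text{and}\qquad \Phi(S_K)\le 10^9\,\Phi^\star_K .
$$
Moreover, for $5K<k\le N$,
$$
\Phi(S_k)\le\frac{k+35K}{k-5K}\,\Phi^\star_K .
$$

The proof rests on two facts. First, a set with $m$ more pins than a competitor has a pin whose release costs $O(1/m)$ times the sum of their two costs. These estimates cannot simply be accumulated down to size $K$, because the harmonic series diverges. Second, if a stable set of size $K+m$ is much worse than the optimum, then $\Omega(m)$ pins can be removed *from the optimum* at a cost comparable with that of the stable set. Using this smaller competitor for the remaining $m$ releases bounds the harmonic sum by a constant.

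## III. Analysis of the algorithm

Assumption 1 holds throughout this section.

### A. Comparing two pinned sets

We begin by eliminating the agents outside a set $T$, as in Kron reduction [18]. On a directed network this produces two different weight vectors. Monotonicity forces them to be close.

**Lemma 2.** For every non-empty $T\subseteq V$ there are an admissible matrix $B$ on $T$ with $(B+B^\top)\mathbf 1\ge0$ and non-negative vectors $p,q$ such that
$$
\Phi(T\setminus R)=\Phi(T)+p_R^\top B_R^{-1}q_R\qquad\text{for all }R\subseteq T, \tag{5}
$$
$$
|(p-q)^\top z|\le 2\sqrt{\Phi(T)\; z^\top Bz}\qquad\text{for all }z. \tag{6}
$$

*Proof.* Let $U=V\setminus T$ and
$$
B=A/U,\qquad q=w_T-A_{TU}A_U^{-1}w_U,\qquad p=w_T-A_{UT}^\top A_U^{-\top}w_U .
$$
Both vectors are non-negative, and block inversion gives (5).

For $t\in\mathbb R$ define $g$ by $g_T=z$ and $g_U=A_U^{-1}(tw_U-A_{UT}z)$. The vector $Ag-tw$ vanishes on $U$ and equals $Bz-tq$ on $T$. Also $w^\top g=p^\top z+t\Phi(T)$. Hence
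$$
0\le g^\top Ag=z^\top Bz+t(p-q)^\top z+t^2\Phi(T).
$$
Since $t$ is arbitrary, (6) follows.

Finally, let $\xi=(B+B^\top)^{-1}\mathbf 1$, which is positive, and let $\Xi=\operatorname{diag}(\xi)$. Replacing $(B,p,q)$ by $(\Xi B\Xi,\Xi p,\Xi q)$ preserves admissibility, (5) and (6). After this replacement $(B+B^\top)\mathbf 1=\xi$. ∎

A second block inversion in (5) shows that, for disjoint $R,R'\subseteq T$,
$$
\Phi\big(T\setminus(R\cup R')\big)-\Phi(T\setminus R)=\nu'^\top C^{-1}\nu, \tag{7}
$$
where $C=B_{R\cup R'}/R$ and
$$
\nu=q_{R'}-B_{R'R}B_R^{-1}q_R\ge0,\qquad \nu'=p_{R'}-B_{RR'}^\top B_R^{-\top}p_R\ge0 .
$$

Now fix two sets $S,O$ with $|S|>|O|$, and write
$$
\phi=\Phi(S),\qquad \omega=\Phi(O),\qquad T=S\cup O,\qquad X=S\setminus O,\qquad Y=O\setminus S .
$$
Thus $S=T\setminus Y$ and $O=T\setminus X$. We apply Lemma 2 and restrict $B,p,q$ to $X\cup Y$. From now on $Q$ and $D$ denote the symmetric and diagonal parts of this restricted $B$. We set $d_i=D_{ii}$ and $W=D-Q\ge0$. The restriction preserves $Q\mathbf 1\ge0$, so $\sum_jW_{ij}\le d_i$.

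Vectors on $X$ or $Y$ are extended by zero. We use the two norms
$$
\|z\|^2:=z^\top Qz=\sum_{i<j}W_{ij}(z_i-z_j)^2+\sum_i(Q\mathbf 1)_i z_i^2,\qquad |z|^2:=\sum_i \frac{z_i^2}{d_i}. \tag{8}
$$
Define the non-negative vectors
$$
u=B_Y^{-1}q_Y,\qquad u'=B_Y^{-\top}p_Y,\qquad v=B_X^{-1}q_X,\qquad v'=B_X^{-\top}p_X .
$$
Let $\bar u$ be the entrywise maximum of $u$ and $u'$, and let $r=\frac12(p_X+q_X)$.

**Lemma 3.** The following estimates hold.

1. $\|u\|,\|u'\|\le\sqrt\phi+\sqrt\omega$ and $\|v\|,\|v'\|\le2\sqrt\omega$. Moreover, $\|\bar u\|\le\sqrt2(\sqrt\phi+\sqrt\omega)$.
2. $|q_Y|\le\|u\|$, $|p_Y|\le\|u'\|$ and $|r|\le(r^\top B_X^{-1}r)^{1/2}\le2\sqrt\omega$.
3. For $s\in X$ and $R\subseteq Y$, let $c_s(R)$ be the scalar $B_{R+s}/R$. Then
$$
\Phi\big(T\setminus(R+s)\big)-\Phi(T\setminus R)\le\frac{1}{c_s(R)}\Big(r_s+\sum_{o\in R}W_{so}\bar u_o\Big)^2 . \tag{9}
$$

*Proof.* By (5), $p^\top u=\phi-\Phi(T)$. By (6),
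$$
\|u\|^2=q^\top u\le\phi-\Phi(T)+2\sqrt{\Phi(T)}\,\|u\| .
$$
Hence $\|u\|\le\sqrt\phi+\sqrt{\Phi(T)}\le\sqrt\phi+\sqrt\omega$. The same argument applies to $u'$, and to $v,v'$ with $\omega$ in place of $\phi$. Comparing (8) term by term gives $\|\bar u\|^2\le\|u\|^2+\|u'\|^2$. This proves 1).

By Lemma 1.1, $|q_Y|^2\le q_Y^\top B_Y^{-1}q_Y=\|u\|^2$. The same reasoning gives $|p_Y|\le\|u'\|$ and $|r|^2\le r^\top B_X^{-1}r$. The map $z\mapsto(z^\top B_X^{-1}z)^{1/2}$ is a norm, with values $\|v\|$ at $q_X$ and $\|v'\|$ at $p_X$. The triangle inequality completes 2).

For 3), apply (7) with $R'=\{s\}$. Lemma 1.1 gives $B_R^{-1}q_R\le\bar u_R$ and $B_R^{-\top}p_R\le\bar u_R$. Since $W_{so}=-\frac12(B_{so}+B_{os})$,
$$
\sqrt{\nu\nu'}\le\frac{\nu+\nu'}2\le r_s+\sum_{o\in R}W_{so}\bar u_o . \qquad ∎
$$

### B. The cost of releasing a pin

Let $a(S):=\min_{s\in S}\,[\Phi(S-s)-\Phi(S)]$.

**Lemma 4.** If $|S|=|O|+m$ with $m\ge1$, then
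$$
m\,a(S)\le\big(\sqrt{2\phi}+(2+\sqrt2)\sqrt\omega\big)^2\le3(\phi+12\,\omega). \tag{10}
$$

*Proof.* Put $G=B_X^{-1}$, $c_s=c_s(Y)$ and $z=r+W_{XY}\bar u$. Inequality (9) with $R=Y$ gives $a(S)c_s\le z_s^2$ for every $s\in X$. Since $G\ge0$ and $z\ge0$,
$$
a(S)\sum_{s\in X}c_sG_{ss}\le\sum_{s\in X}G_{ss}z_s^2\le z^\top Gz . \tag{11}
$$

We first bound the right side. By Lemma 1.2 and $Q/X\succeq0$,
$$
(W_{XY}\bar u)^\top G\,(W_{XY}\bar u)\le\bar u^\top W_{YX}Q_X^{-1}W_{XY}\bar u\le\|\bar u\|^2 .
$$
The triangle inequality and Lemma 3 then give
$$
(z^\top Gz)^{1/2}\le2\sqrt\omega+\sqrt2(\sqrt\phi+\sqrt\omega).
$$

We now bound the sum on the left side of (11). The matrix $B/Y$ has diagonal entries $c_s$ and non-positive off-diagonal entries. Therefore
$$
\sum_{s\in X}c_sG_{ss}\ge\operatorname{tr}\big((B/Y)G\big)=|X|-\operatorname{tr}\Gamma,\qquad \Gamma:=B_Y^{-1}(-B_{YX})B_X^{-1}(-B_{XY})\ge0 .
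$$
The positive vector $\zeta=B^{-1}\mathbf 1$ satisfies
$$
B_X^{-1}(-B_{XY})\zeta_Y\le\zeta_X,\qquad B_Y^{-1}(-B_{YX})\zeta_X\le\zeta_Y .
$$
Thus $\Gamma\zeta_Y\le\zeta_Y$, and every diagonal entry of $\Gamma$ is at most one. The sum is therefore at least $|X|-|Y|=m$.

This proves the first inequality in (10). The second follows from $(\alpha_1+\alpha_2)^2\le\frac32\alpha_1^2+3\alpha_2^2$. ∎

### C. A poor stable set reveals slack in its competitor

**Lemma 5.** Suppose that $S$ is stable, that $|S|=|O|+m$ with $m\ge1$, and that $\phi>100\,\omega$. Then there is $O'\subseteq O$ with
$$
|O|-|O'|\ge \frac m{13}\qquad\text{and}\qquad \Phi(O')\le73\,\phi .
$$

*Proof.* Write $a=a(S)$. Since $\sqrt\omega<0.1\sqrt\phi$, Lemmas 3 and 4 give
$$
|p_Y|,|q_Y|\le1.1\sqrt\phi,\qquad |r|,\|v\|,\|v'\|\le0.2\sqrt\phi,\qquad \|\bar u\|\le1.6\sqrt\phi,\qquad ma\le3.24\,\phi . \tag{12}
$$
For $o\in Y$ let $b_o=\Phi(S)-\Phi(S+o)$. Stability implies that, for every $s\in S$,
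$$
b_o\le\Phi(S+o-s)-\Phi(S+o)+\eta\phi . \tag{13}
$$

Consider the matrix $H:=Q_X^{-1}W_{XY}$. Lemma 1.1 gives $H\ge D_X^{-1}W_{XY}$, and $Q\mathbf 1\ge0$ gives $H\mathbf 1\le\mathbf 1$. Call $o\in Y$ *paired* if $H_{so}\ge15/16$ for some $s\in X$, and choose such a partner $s(o)$. Distinct agents have distinct partners, because the rows of $H$ sum to at most one. Let $Y_0$ be the set of unpaired agents in $Y$.

*Step 1: paired agents offer little gain.* Let $o$ be paired, $s=s(o)$ and $R=Y-o$. Then
$$
\ell:=\sum_{j\in R}W_{sj}\le d_s\sum_{j\in R}H_{sj}\le \frac{d_s}{16}.
$$
By Lemma 1.2, $c_s(R)$ is at least the minimum of $\|z\|^2$ over vectors supported on $R+s$ with $z_s=1$. Keeping in (8) only the term $(Q\mathbf 1)_s$ and the links from $s$ to agents outside $R$, we obtain
$$
c_s(R)\ge d_s-\ell\ge\tfrac{15}{16}d_s .
$$
Since $T\setminus R=S+o$, inequality (9) and the Cauchy–Schwarz inequality yield
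$$
\Phi(S+o-s)-\Phi(S+o)\le\frac{16}{15}\bigg(\frac{r_s}{\sqrt{d_s}}+\frac14\Big(\sum_{j\in Y}W_{sj}\bar u_j^2\Big)^{1/2}\bigg)^2 .
$$
The vector $\bar u$ vanishes on $X$, so (8) gives $\sum_{s\in X,\,j\in Y}W_{sj}\bar u_j^2\le\|\bar u\|^2$. We sum over the paired agents, whose partners are distinct, and apply Minkowski's inequality:
$$
\sum_{o\text{ paired}}\big[\Phi(S+o-s(o))-\Phi(S+o)\big]\le\frac{16}{15}\Big(|r|+\frac14\|\bar u\|\Big)^2\le0.384\,\phi . \tag{14}
$$

*Step 2: many agents are unpaired.* For $o\in Y_0$, apply (13) with an agent $s$ that attains $a$. By (4), $b_o\le a+\eta\phi$. Combining this with (3), (13), (14) and $\eta|Y|\le0.1$, we get
$$
0.99\,\phi\le\phi-\Phi(T)\le\sum_{o\in Y}b_o\le0.384\,\phi+a|Y_0|+0.1\,\phi .
$$
Hence $a|Y_0|\ge\phi/2$. By (12), $|Y_0|\ge m/6.48$.

*Step 3: half of the unpaired agents can be released together.* Let $\Lambda:=Q/X=Q_Y-W_{YX}H$. This matrix is symmetric and admissible. It satisfies $\Lambda\mathbf 1\ge Q_Y\mathbf 1-W_{YX}\mathbf 1\ge0$. For $o\in Y_0$,
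$$
\Lambda_{oo}=d_o-\sum_{s\in X}W_{os}H_{so}\ge \frac{d_o}{16}.
$$

Give each pair $\{o,j\}\subseteq Y_0$ the weight $-\Lambda_{oj}\ge0$, and split $Y_0$ into two parts by a maximum cut. Each agent has at most half of its incident weight inside its own part, since otherwise moving it would increase the cut. Its incident weight is at most $\Lambda_{oo}$, because $\Lambda\mathbf 1\ge0$. Let $Y_1$ be the larger part. Then $|Y_1|\ge m/13$, and diagonal dominance gives
$$
\Lambda_{Y_1}\succeq\tfrac12\operatorname{diag}(\Lambda_{Y_1})\succeq\tfrac1{32}D_{Y_1}.
$$

Set $O'=O\setminus Y_1$ and apply (7) with $R=X$ and $R'=Y_1$:
$$
\Phi(O')=\omega+\nu'^\top C^{-1}\nu,\qquad \nu=q_{Y_1}-B_{Y_1X}v,\qquad \nu'=p_{Y_1}-B_{XY_1}^\top v' .
$$
By Lemma 1.2, $z^\top Cz\ge\frac1{32}z^\top D_{Y_1}z$ for all $z$. Taking $z=C^{-1}\nu$ gives $(z^\top D_{Y_1}z)^{1/2}\le32|\nu|$. Consequently $\nu'^\top C^{-1}\nu\le32\,|\nu|\,|\nu'|$.

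It remains to bound $|\nu|$ and $|\nu'|$. We have $0\le-B_{Y_1X}v\le2W_{Y_1X}v$. By the Cauchy–Schwarz inequality and (8),
$$
|W_{Y_1X}v|^2\le\sum_{o\in Y_1,\,s\in X}W_{os}v_s^2\le\|v\|^2 .
$$
Thus (12) gives $|\nu|\le|q_Y|+2\|v\|\le1.5\sqrt\phi$, and the same bound holds for $|\nu'|$. We conclude that $\Phi(O')\le\omega+72\phi\le73\phi$. ∎

### D. Proof of Theorem 1

Each exchange strictly decreases $\Phi$, so the algorithm terminates. Every $S_k$ is stable, has size $k$, and satisfies
$$
\Phi(S_{k-1})\le\Phi(S_k)+a(S_k)\qquad(k\ge1). \tag{15}
$$
Fix $K$, let $O$ be optimal for this budget, and put $\omega=\Phi^\star_K$.

*The exact budget.* If $\Phi(S_K)\le100\,\omega$, we are done. Otherwise let $k\ge K$ be the largest index with $\phi:=\Phi(S_k)>100\,\omega$. Then $k<N$ and $\Phi(S_{k+1})\le100\,\omega$. By (15) and the first inequality in (10),
$$
\phi\le100\,\omega+(10\sqrt2+2+\sqrt2)^2\omega\le409\,\omega .
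$$
This settles the case $k=K$.

Suppose that $m=k-K\ge1$. Lemma 5 provides a set $O'$ of size $K-\Delta$, with $\Delta\ge m/13$ and $\Phi(O')\le73\phi$. Define $\psi_j:=\Phi(S_j)+12\,\Phi(O')$, so that $\psi_k\le877\phi$. For $K<j\le k$, Lemma 4 with the competitor $O'$ and (15) give
$$
\psi_{j-1}\le\Big(1+\frac{3}{j-K+\Delta}\Big)\psi_j .
$$
Therefore
$$
\Phi(S_K)\le\psi_k\exp\Big(3\sum_{i=\Delta+1}^{\Delta+m}\frac1i\Big)\le\psi_k\Big(1+\frac m\Delta\Big)^3\le877\cdot409\cdot14^3\,\omega\le10^9\omega .
$$

*A larger budget.* Let $k>5K$ and $\phi=\Phi(S_k)$. Stability and (4) bound the gain from adding any agent to $S_k$ by $a(S_k)+\eta\phi$. By (3), (10) and $k-K\le N$,
$$
\phi-\omega\le K\big(a(S_k)+\eta\phi\big)\le\frac{K}{k-K}\,(3.1\,\phi+36\,\omega).
$$
Hence $(k-4.1K)\phi\le(k+35K)\omega$, which implies the second bound.

*Running time.* We have shown that $\Phi(S_{k+1})\le10^9\Phi^\star_{k+1}\le10^9\Phi^\star_k$. By Lemma 4, the set produced in step 1 at size $k$ costs at most $(4\cdot10^9+36)\Phi^\star_k$. If $\Phi^\star_k=0$, this set is already stable. Otherwise each exchange multiplies the cost by less than $1-\eta$, so at most $230N$ exchanges occur at this size. Finding an exchange, or certifying stability, takes $O(N^2)$ evaluations of $\Phi$. Each evaluation is the solution of a linear system. ∎

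## IV. Limits of approximability

In this section $A=I-\beta P$ and $w=\mathbf 1$, except in Remark 1. If $P$ is acyclic, the linear game has a unique equilibrium for every pinned set, so $\Phi$ is well defined even when (2) fails.

**Theorem 2.** Unless P = NP, the following statements hold.

1. For every fixed rational $\beta\in(0,1)$ there is $\varepsilon>0$ such that the key group problem has no polynomial-time $(1+\varepsilon)$-approximation on symmetric doubly stochastic networks.
2. For all fixed $\delta,\varepsilon\in(0,1)$, it has no polynomial-time $2^{N^{1-\varepsilon}}$-approximation on non-negative acyclic networks with $\beta\|P\|_2\le1+\delta$.

*Proof.* For 1) we adapt a reduction used for the trace objective in [11]. Maximum independent set is APX-hard on cubic graphs [20]. Given a cubic graph with independence number $\alpha$, let $P$ be one third of its adjacency matrix. If $U=V\setminus S$ spans $e(U)$ edges, then
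$$
\Phi(S)\ge|U|+\tfrac{2\beta}3e(U),
$$
and $\Phi(S)=|U|$ when $U$ is independent. Thus $\Phi^\star_{N-\alpha}=\alpha$. A $(1+\varepsilon)$-approximation for this budget has $e(U)\le3\varepsilon\alpha/(2\beta)$. Deleting one endpoint of each such edge leaves an independent set of size at least $(1-3\varepsilon/(2\beta))\alpha$. Trying all budgets gives a contradiction for small $\varepsilon$.

For 2) we may take $\delta$ rational and, after rescaling $P$, $\beta=1$. We reduce from vertex cover [21] on a graph with vertices $1,\dots,n$ and budget $K\le n$. Put $g=1+\delta/2$, $\sigma=\delta/(2n)$ and $\ell=n^c$, where $c$ is a fixed integer with $(c+2)(1-\varepsilon)<c$.

A *line* is a directed path on $\ell+1$ new agents whose arcs have weight $g$. For each vertex $i$, create a hub, a line that enters it and a line that leaves it. For each edge $\{i,j\}$ with $i<j$, create a line from hub $i$ to hub $j$. All arcs between lines and hubs have weight $\sigma$.

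The network is acyclic and has $N=O(n^{c+2})$ agents. The arcs inside the lines form a matrix of norm $g$. The other arcs form a matrix with row and column sums at most $n\sigma$. Hence $\|P\|_2\le g+n\sigma=1+\delta$. The value $\Phi(S)$ is the total weight of the directed paths that avoid $S$.

Suppose that there is a vertex cover of size $K$, and pin its hubs. Every remaining path contains at most one hub, so its weight is at most $g^{2\ell}$. Such a path is determined by its endpoints and its hub, if it has one. Thus $\Phi^\star_K\le N^3g^{2\ell}$.

Suppose instead that there is no such cover, and let $|S|=K$. Assign each hub and its two private lines to the corresponding vertex, and assign each edge line to one endpoint of the edge. The vertices assigned to $S$ leave some edge $\{i,j\}$, $i<j$, uncovered. The path along the line entering $i$, the line from $i$ to $j$ and the line leaving $j$ then avoids $S$. Thus $\Phi(S)\ge\sigma^4g^{3\ell}$.

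The ratio of the two bounds is $\sigma^4g^\ell/N^3=\exp(\Omega(n^c))$, which exceeds $2^{N^{1-\varepsilon}}$ for large $n$. ∎

The next result shows that the solution for one pin has no counterpart in the form of a ranking. It covers selection by any centrality measure, repeated removal of the current key player, and our algorithm without its exchange step.

**Proposition 1.** For every $n\ge2$ there are a symmetric doubly stochastic network with $2n+2$ agents and a number $\beta<1$ with the following property. For every ordering of the agents, the set of the first $K$ agents costs at least $\frac n2\Phi^\star_K$, either for $K=1$ or for $K=n$.

*Proof.* Let $G$, $\Delta$ and $\mathcal L=\Delta-G$ be the adjacency, degree and Laplacian matrices of a star with $n$ leaves. Take two copies of each vertex and, for small $\epsilon>0$, set
$$
P=\begin{bmatrix}\epsilon G& I-\epsilon\Delta\\ I-\epsilon\Delta&\epsilon G\end{bmatrix},\qquad \beta=1-\epsilon^2 .
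$$
Since $A$ is symmetric, $\epsilon\Phi(S)=\max_{z_S=0}\,[\,2\cdot\mathbf 1^\top z-\epsilon^{-1}z^\top Az\,]$. For $z=(z^1,z^2)$,
$$
\frac{z^\top Az}{\epsilon}=\epsilon z^\top z+\beta\sum_i(\epsilon^{-1}-\Delta_{ii})(z^1_i-z^2_i)^2+\beta\big(z^{1\top}\mathcal Lz^1+z^{2\top}\mathcal Lz^2\big).
$$
For $S\neq\emptyset$ this form is uniformly positive definite on $\{z_S=0\}$ as $\epsilon\to0$, and it forces $z^1=z^2$ in the limit. Hence $\frac\epsilon2\Phi(S)\to\mathbf 1^\top\mathcal L_U^{-1}\mathbf 1$, where $U$ is the set of star vertices with no pinned copy.

The limit equals $n$ when only the centre is pinned, and $n^2+n-1$ when only one leaf is pinned. It equals $1/n$ when exactly the leaves are pinned, and it is at least $1$ whenever some leaf is free. An ordering that starts with a leaf therefore loses a limiting factor of at least $n$ at $K=1$. An ordering that starts with the centre leaves a leaf free at $K=n$, and loses the same factor there. There are finitely many sets $S$, so a sufficiently small $\epsilon$ proves the claim. ∎

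**Remark 1.** Exchanges at a fixed size are also insufficient under Assumption 1. Let $G$ be the adjacency matrix of the complete bipartite graph with $K\ge2$ agents on each side, and let $A=(1+\theta)I-G/K$. Give weight $1$ to the agents on one side and $1/K$ to those on the other. As $\theta\downarrow0$, pinning the light side costs $K$, and any exchange raises the cost to $K-1+K^2/(K^2-K+1)>K$. Pinning the heavy side costs only $1/K$.

## V. Quadratic network games

### A. Small shocks

Return to the game (1) with a smooth interaction function such that $f(0)=0$, and put $\beta=f'(0)>0$, $L=(I-\beta P)^{-1}$. Under the assumptions of [1], the sensitivity formula derived there reads
$$
\nabla_yx^\star(0\mid S)=\beta\big(L-L_{VS}L_S^{-1}L_{SV}\big).
$$
The matrix in parentheses is $A_U^{-1}$ padded with zeros. To first order, the expected output is therefore $\beta\hat y\,\Phi(S)$ with $w=\mathbf 1$. Under (2), Theorem 1 extends the single-agent prescription of [1], up to a constant factor, to every budget.

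The same function $\Phi$ is proportional to the total activity left after deleting $S$ in the model of [3], [4]. For undirected networks, (2) is exactly the usual spectral-radius condition of that model.

### B. Shocks of arbitrary size

For large shocks we replace the tangent slope $f'(0)$ by a secant slope.

**Assumption 2 (Concave interactions).** The network satisfies $P\mathbf 1\le\mathbf 1$. The function $f$ is differentiable with $f(0)=0$, and it is concave and not identically zero on $[0,\infty)$. There is $\gamma<1$ such that $0\le f'\le\gamma$ and $\gamma\bar\lambda(P)<1$. The shocks are non-negative and have a common mean $\hat y>0$.

The shocks need not be independent. We measure their dispersion by
$$
\chi:=\min_i\ \mathbb E\big[\min\{y^i/\hat y,\,1\}\big]\in(0,1].
$$
This quantity does not change when the shocks are rescaled. It equals $1$ for deterministic shocks and $1-1/e$ for exponential shocks.

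**Theorem 3.** Suppose that Assumption 2 holds. Let $t>0$ be the unique solution of $t=f(t+\hat y)$, let $\beta=t/(t+\hat y)$, and define $\Phi$ using $A=I-\beta P$ and $w=\mathbf 1$. Then, for every $S$,
$$
\chi\,\beta\hat y\,\Phi(S)\le\mathbb E[s(y\mid S)]\le2\beta\hat y\,\Phi(S). \tag{16}
$$
Consequently, for every $K$, the set $S_K$ computed for this matrix $A$ satisfies
$$
\mathbb E[s(y\mid S_K)]\le\frac{2\cdot10^9}{\chi}\,\min_{|S|=K}\mathbb E[s(y\mid S)].
$$

*Proof.* The map $t\mapsto f(t+\hat y)$ is a contraction and $f(\hat y)>0$, so $t$ is well defined and positive. Since $\beta=f(t+\hat y)/(t+\hat y)\le\gamma$, the matrix $A$ is admissible.

We claim that
$$
f(z)\ge\beta z\quad\text{for }0\le z\le t+\hat y,\qquad f(z)\le\beta(z+\hat y)\quad\text{for }z\ge0. \tag{17}
$$
Concavity gives the first inequality, and also $f(z)\le\beta z$ for $z\ge t+\hat y$. For $t\le z\le t+\hat y$ we have $f(z)\le t\le\beta(z+\hat y)$. For $0\le z\le t$ we have $f(z)\le z\le\beta z+(1-\beta)t=\beta(z+\hat y)$. This proves (17).

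Let $U=V\setminus S$. The best-response map $x_U\mapsto f(P_Ux_U+y_U)$ is an order-preserving contraction in the maximum norm. Its unique fixed point $x_U$ is non-negative and non-decreasing in $y$. By (17), $A_Ux_U\le\beta(y_U+\hat y\mathbf 1)$. Multiplying by $\mathbf 1^\top A_U^{-1}\ge0$ and taking expectations gives the upper bound in (16).

For the lower bound, let $\tilde x_U\le x_U$ be the equilibrium for the truncated shocks $\tilde y^i=\min\{y^i,\hat y\}$. For these shocks the best-response map preserves $[0,t]^U$. Thus $\tilde x_U$ lies in this cube, and all arguments of $f$ lie in $[0,t+\hat y]$. By (17), $A_U\tilde x_U\ge\beta\tilde y_U$. Multiplying by $\mathbf 1^\top A_U^{-1}$ and using $\mathbb E[\tilde y]\ge\chi\hat y\mathbf 1$ gives the lower bound. The last statement follows from Theorem 1. ∎

### C. Rumour propagation

In the Friedkin–Johnsen model [22] with common stubbornness $\theta>0$, the final opinions of the unpinned agents satisfy
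$$
(1+\theta)x^i=\sum_jP_{ij}x^j+\theta y^i .
$$
With $\beta=1/(1+\theta)$, the expected spread of the rumour is exactly $\beta\theta\hat y\,\Phi(S)$.

If $P$ is doubly stochastic, as in the example of [1], then $\bar\lambda(P)=1$. Theorem 1 therefore applies to every such network and every budget, with a factor that stays bounded as $\theta\to0$. This is the regime of strong amplification in which the guarantee on the reduction becomes uninformative.

## VI. Target sets in Markov chains

Let $P$ now be the transition matrix of an irreducible Markov chain, possibly with self-loops, and let $\pi$ be its stationary distribution. Denote by $\tau_S\ge0$ the first time at which the chain is in $S$.

**Corollary 1.** For every such chain and every $K\in\{1,\dots,N\}$, one can compute in polynomial time a set $S$ of $K$ states with
$$
\mathbb E_\pi[\tau_S]\le10^9\min_{|O|=K}\mathbb E_\pi[\tau_O].
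$$

*Proof.* Let $A=\operatorname{diag}(\pi)(I-P)$ and $w=\pi$. For $S\ne\emptyset$ and $U=V\setminus S$,
$$
\mathbb E_\pi[\tau_S]=\pi_U^\top(I-P_U)^{-1}\mathbf 1=w_U^\top A_U^{-1}w_U .
$$
The rows and columns of $A$ sum to zero, so its symmetric part is the Laplacian of a connected weighted graph. Hence $A_{V-i}$ is admissible for every state $i$. For each $i$, apply Theorem 1 to $(A_{V-i},w_{V-i})$ with budget $K-1$, and add $i$ to the result. Return the best of these $N$ sets. The bound follows by considering any $i$ that belongs to an optimal set. ∎

Reversibility is not needed, because the stationary weights make the problem monotone for every irreducible chain.

## VII. Conclusion

In linear network games with complements and shocks of common mean, strong monotonicity makes the key group problem approximable within an absolute constant, and no fixed relaxation of the condition does so unless P = NP. The property that gives uniqueness of the equilibrium and the sensitivity formula in [1] thus also governs the tractability of the intervention built on that formula.

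The best constant is open: we have shown only that it is at most $10^9$ and, unless P = NP, bounded away from one. Our results do not cover general ex-post interventions, in which the realized shocks differ from the output weights, or concave games without the row-sum bound.
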